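# The Remaining Bias of High-Dimensional Ridge Regression under Sparsity: An Exact Minimax Constant for Nearly Orthogonal Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the dimension $p$ exceeds the sample size $n$, the iterative correction of Gao and Tsay (2024) removes all of the ridge bias except a null-space term, which has no linear unbiased estimator. We determine how accurately any method can estimate this term. The setting is a well-conditioned, nearly orthogonal fixed design with $p\asymp n$, Gaussian errors of known variance $\sigma^2$, and at most $s$ nonzero coefficients, where $s$ is known and $\sqrt p\ll s\ll p/\log^{10}p$. For every contrast, the minimax error is asymptotic to $\sigma s/\{\kappa\sqrt{n\log(s^2/p)}\}$ times the $\ell_\infty$-distance from the contrast to the row space of the design. The factor $\kappa$ is given by an obstacle problem in the complex plane. It increases from $1$ at $s=p^{1-o(1)}$ to $2/\sqrt\pi$ at $s=p^{1/2+o(1)}$. The lower bound does not need near-orthogonality. The upper bound comes from a nonlinear bias-correction, a closed-form version of which is asymptotically within 13% of optimal.

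> "It has been written that the shortest and best way between two truths of the real domain often passes through the imaginary one." (Jacques Hadamard, 1945)

## 1 Introduction

Bias is the main obstacle to inference with ridge regression. Gao and Tsay (2024) remove it by repeatedly substituting the ridge estimator into its own bias formula. For $p>n$ one term survives, namely the projection of the coefficient vector on the null space of the design. Their Theorem 4 says that no linear function of the response is unbiased for this term, and this is the sense in which their correction is optimal. They then treat the term by screening, assuming that the coefficients are sparse and that the nonzero ones lie well above the noise level. This leaves open how much of the remaining bias a nonlinear method can remove under sparsity alone.

Earlier work does not settle this question. Corrections based on the Lasso have a standard remainder bound of order $s\log p/n$; see Bühlmann (2013), Zhang and Zhang (2014), van de Geer et al. (2014) and Javanmard and Montanari (2014). Cai and Guo (2017) prove a matching lower bound for random designs with unknown covariance when $s\le p^a$ and $a<1/2$. If $p\asymp n$, the remainder is negligible in that range. Xie and Huang (2026) and Lu (2026) also study linear functionals under random designs. For fixed designs, Donoho (1994) and Armstrong et al. (2020) give sharp results over convex parameter sets, but the convex hull of the sparse vectors is all of $\mathbb R^p$. Chen et al. (2026) find a barrier at $n\asymp s^2$ for sup-norm recovery in an adversarial model.

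The closest work is Kotekal and Gao (2024), who estimate a common location from $p$ Gaussian observations of which $s$ are shifted. For $\sqrt p<s\le p/4$ they obtain the rate $s/\{p\sqrt{\log(es^2/p)}\}$, up to unspecified constants. Their problem corresponds to a null space of dimension one.

This paper makes three contributions, all for Gaussian errors, known $\sigma$ and $s$, $n<p\asymp n$ and $s\gg\sqrt p$. First, we prove a lower bound for every estimator, every contrast and every well-conditioned design when $s=o(p)$. Second, for nearly orthogonal designs and $s=o(p/\log^{10}p)$, we construct corrections that match this bound, including its constant. Third, we evaluate the constant for one coefficient of a standardised Gaussian design with $p/n\to\gamma>1$. When $s=n^b$ with $1/2<b<1$, the optimal error is smaller than $s\log p/n$ by a factor of order $\log^{3/2}n$.

Several ideas are borrowed. Fourier estimation of a null location is due to Jin and Cai (2007) and Kotekal and Gao (2024). The duality between approximation and least favourable priors follows Lepski et al. (1999) and Cai and Low (2011). What we add is a reduction from regression to one dimension that loses no constant factor, and the asymptotic solution of the one-dimensional problem.

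Section 2 states the general results, Section 3 treats Gaussian designs and Section 4 concludes. The proofs are in the Supplementary Material.

**Notation.** Limits are taken as $n\to\infty$. We write $\ell=\log p$, $\phi$ for the standard normal density and $Z$ for a standard normal variable. The symbol $\|\cdot\|_2$ denotes the Euclidean or operator norm. A complex number is written $z=x+\mathrm iy$. The positive constants $C$ and $c$ may change from line to line and do not depend on $n$, the contrast or the coefficients.

## 2 Models and Methodology

### 2.1 The Remaining Bias

Consider the fixed-design model
$$Y=X\beta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),\qquad \beta\in\mathcal B_s=\{\beta\in\mathbb R^p:\|\beta\|_0\le s\},$$
where $p>n$, and $\sigma$ and $s$ are known. Let $P$ be the orthogonal projection on the null space of $X$, written $U_2U_2'$ by Gao and Tsay. As the number of iterations grows, their de-biased ridge estimator converges to $\hat\beta_\infty=(X'X)^+X'Y$, which has mean $\beta-P\beta$. The remaining bias for a contrast $u$ is therefore $u'P\beta$. We always assume that $Pu\ne0$, and we allow $u$ to depend on $n$ and $X$.

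Put $A=X/\sqrt n$ and $G=A'A$, and let $K\ge1$ be a constant.

**Assumption 1.** The diagonal entries of $G$ equal one, and its nonzero eigenvalues lie in $[1/K,K]$. Every principal submatrix of order at most $p/K$ has eigenvalues at least $1/K$.

**Assumption 2.** For every $T\subset\{1,\dots,p\}$, we have $\|G_{TT}-I\|_2\le K\sqrt{|T|\ell/p}$.

Assumption 1 consists of the design conditions in Assumptions 3 and 4 of Gao and Tsay, with standardised columns and a screened model of size proportional to $n$. It implies that $p\le Kn$. Assumption 2 is the near-orthogonality needed for the upper bound.

The design enters the answer only through
$$\mu(u)=\max\{u'v:Xv=0,\ \|v\|_1\le1\}=\min\{\|w\|_\infty:Pw=Pu\}.\tag{1}$$
The two expressions agree by linear programming duality. The second is the $\ell_\infty$-distance from $u$ to the row space of $X$.

### 2.2 The Constant

For $B\in[0,\infty]$, define
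$$Q_B(x+\mathrm iy)=\tfrac12\{1+\min(x^2,B^2)+y^2\}.$$
Let $\mathcal S_B$ be the set of subharmonic functions $f$ on $\mathbb C$ such that $f\le Q_B$ on $\mathbb C$ and $f\le0$ on $\mathbb R$. Let $F_B$ be their pointwise supremum.

**Theorem 1.** *The limit $\kappa(B)=\lim_{y\downarrow0}F_B(\mathrm iy)/y$ exists. The function $\kappa$ is continuous and nondecreasing on $[0,\infty]$, with $\kappa(0)=1$ and $\kappa(\infty)=2/\sqrt\pi$.*

We set
$$L=\log\frac{s^2}{p},\qquad B_n^2=\frac{\log(p/s)}{L},\qquad r_n=\frac{\sigma s}{\kappa(B_n)\sqrt{nL}}.$$
Note that $L(1+B_n^2)=\log s$.

### 2.3 A Lower Bound

**Theorem 2.** *Let Assumption 1 hold, with $s^2/p\to\infty$ and $s=o(p)$. For any sequence of contrasts $u$ and any estimators $\hat b$, possibly randomised,*
$$\liminf\ \sup_{\beta\in\mathcal B_s}\frac{E(\hat b-u'P\beta)^2}{\{r_n\mu(u)\}^2}\ge1.$$
*Moreover, for every $\delta\in(0,1)$,*
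$$\liminf\ \sup_{\beta\in\mathcal B_s}\Pr\{|\hat b-u'P\beta|>(1-\delta)r_n\mu(u)\}\ge\tfrac12 .$$

**Remark 1.** (i) Taking $v=Pu/\|Pu\|_1$ in (1) gives $\mu(u)\ge\|Pu\|_2/\sqrt p$. The bound is therefore of larger order than $\sigma\|Pu\|_2/\sqrt n$.

(ii) The class $\mathcal B_s$ places no lower bound on the nonzero coefficients. Theorem 2 thus describes what happens without the minimum-signal condition in Assumption 5 of Gao and Tsay.

### 2.4 Nonlinear Bias-Correction

A *correction function* is a sequence of odd entire functions $\psi=\psi_n$, real on $\mathbb R$, such that for some fixed $\epsilon\in(0,1)$,
$$\sup_{\mathbb R}|\psi|\le1,\qquad |\psi(z)|\le C\exp\{(1-\epsilon)L\,Q_{B_n}(z/\sqrt L)\},\qquad \Omega:=\psi'(0)\asymp\sqrt L.\tag{2}$$
We associate with it the real function $h(x)=E\psi(x+\mathrm iZ)$. The simplest example is
$$\psi(z)=\sin(\Omega z),\qquad h(x)=e^{\Omega^2/2}\sin(\Omega x),\qquad \Omega=(1-\epsilon)\sqrt L.\tag{3}$$
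It satisfies (2) because $\sqrt L|y|\le(L+y^2)/2$.

**Algorithm 1 (estimation of the remaining bias).**

1. Draw an independent $\varepsilon^*\sim N(0,\sigma^2I_n)$. Set $Y_1=Y+\sqrt\ell\,\varepsilon^*$, $Y_2=Y-\varepsilon^*/\sqrt\ell$ and $\tau^2=1+1/\ell$.
2. Let $\tilde\beta$ minimise $\|Y_1-X\beta\|_2$ over $\mathcal B_s$.
3. Compute $R=\dfrac{\sqrt n}{\sigma\tau}\{\tilde\beta+X'(Y_2-X\tilde\beta)/n\}$ and $\check\beta_j=\dfrac{\sigma\tau}{\sqrt n}\{R_j-h(R_j)/\Omega\}$.
4. Take a minimiser $w$ in (1) and return $\hat b=w'(\check\beta-\hat\beta_\infty)$.

**Theorem 3.** *Let Assumptions 1 and 2 hold, with $s^2/p\to\infty$ and $s=o(p/\log^{10}p)$.*

*(i) For any correction function, Algorithm 1 satisfies*
$$|\hat b-u'P\beta|\le\frac{\sigma s\,\mu(u)}{\sqrt n\,\Omega}(1+\mathcal E),$$
*where $E\mathcal E^2\to0$ uniformly in $u$ and $\beta\in\mathcal B_s$.*

*(ii) For every $\delta>0$, some correction function has $\Omega\ge(1-\delta)\kappa(B_n)\sqrt L$ for all large $n$.*

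**Remark 2.** (i) Step 3 estimates $x-\psi(x)/\Omega$ in each coordinate. This function is within $1/\Omega$ of the identity, which controls the $s$ signal coordinates. It vanishes to third order at zero, which suppresses the error of $\tilde\beta$ in the other coordinates.

(ii) The two branches of the minimum in $Q_B$ limit the variance contributed by the null coordinates and by the signal coordinates, respectively.

(iii) The closed-form choice (3) asymptotically loses at most a factor $\kappa(B_n)/(1-\epsilon)$. This is below $1.13$ for small $\epsilon$.

(iv) Best-subset selection in Step 2 can be replaced by any $s$-sparse estimator based on $Y_1$ that satisfies the moment bound (A.5).

### 2.5 Minimax Error and Inference

**Corollary 1.** *Under the conditions of Theorem 3, uniformly in $u$,*
$$\inf_{\hat b}\sup_{\beta\in\mathcal B_s}\{E(\hat b-u'P\beta)^2\}^{1/2}=\{1+o(1)\}\,r_n\mu(u).$$
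*For every $\delta\in(0,1)$, some interval of half-length $(1+\delta)r_n\mu(u)$ has coverage tending to one uniformly over $\mathcal B_s$. Every interval of half-length $(1-\delta)r_n\mu(u)$ has worst-case coverage at most $1/2+o(1)$. If $\|Pu\|_2\ge c\|u\|_2$, the same statements hold for the target $u'\beta$.*

**Remark 3.** By (1), $r\mu(u)$ is the minimax error for $u'P\beta$ when $X\beta$ is observed without noise and only $\|\beta\|_1\le r$ is known. Thus, for the remaining bias, $s$-sparsity with noisy data is asymptotically equivalent to an $\ell_1$-bound of radius $r_n$ with noiseless data.

## 3 An Example: Gaussian Designs

For $\gamma>1$, define $t_\gamma$ by $\Pr(|Z|>t_\gamma)=1/\gamma$, and set
$$c_\gamma=\left\{\frac{t_\gamma}{2\gamma\phi(t_\gamma)-t_\gamma}\right\}^{1/2}.$$
For instance, $c_2\approx1.06$.

**Theorem 4.** *Form $X$ from independent standard normal entries by scaling each column to length $\sqrt n$. Suppose that $p/n\to\gamma\in(1,\infty)$, $s^2/p\to\infty$ and $s=o(p/\log^{10}p)$. Then*
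$$\inf_{\hat\beta_1}\sup_{\beta\in\mathcal B_s}\big[E\{(\hat\beta_1-\beta_1)^2\mid X\}\big]^{1/2}=\{1+o_P(1)\}\frac{c_\gamma}{\kappa(B_n)}\,\frac{\sigma s}{n\sqrt{\log(s^2/p)}}.$$

**Remark 4.** (i) If $s=n^{b+o(1)}$ with $1/2<b\le1$, then $B_n^2\to(1-b)/(2b-1)$.

(ii) The supremum over $\beta$ is taken after $X$ is drawn, as a fixed-design guarantee requires. If coverage is instead averaged over a Gaussian design with known identity covariance, root-$n$ intervals exist (Cai and Guo, 2017).

## 4 Conclusion

For nearly orthogonal designs with $p\asymp n$ and $\sqrt p\ll s\ll p/\log^{10}p$, we have found the exact asymptotic size of the part of the ridge bias that no estimator can remove under sparsity. The results assume Gaussian errors and known $\sigma$ and $s$. We have no elementary formula for $\kappa(B)$ when $0<B<\infty$. We also do not know whether the lower bound is attained under Assumption 1 alone.

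# Supplementary Material

## A Proofs of the Theorems

In the statistical proofs we rescale to $\theta=\sqrt n\beta/\sigma$, so that $Y/\sigma=A\theta+\xi$ with $\xi\sim N(0,I_n)$. In these units $r_n$ becomes $s/\omega$, where $\omega=\kappa(B_n)\sqrt L$.

**Proof of Theorem 1.** *Step 1: the case $B=\infty$.* Put $\kappa_*=2/\sqrt\pi$. The map $z=\kappa_*\sinh(\alpha+\mathrm i\vartheta)$ sends the strip $0<\vartheta<\pi/4$ conformally onto $\mathcal D=\{0<y<(x^2+2/\pi)^{1/2}\}$. On $\mathcal D$ define
$$V=\pi^{-1}(2\vartheta+\cosh2\alpha\,\sin2\vartheta).$$
This function is positive and harmonic, vanishes on $\mathbb R$, and has $|\nabla V|=|z^2+\kappa_*^2|^{1/2}$. Since $|z|^2=(2/\pi)(\cosh2\alpha-\cos2\vartheta)$, we have, with $\upsilon=\pi/2-2\vartheta$,
$$\pi(Q_\infty-V)=\upsilon-\sin\upsilon+(1-\cos\upsilon)\cosh2\alpha\ge0.$$
The right side and its gradient vanish at $\upsilon=0$.

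Extend $V$ by $Q_\infty$ above $\mathcal D$, and evenly across $\mathbb R$. Off $\mathbb R$, the extension is $C^1$ with Laplacian $0$ or $2$. On $\mathbb R$ it takes its minimum value zero. Hence $V\in\mathcal S_\infty$.

If $f\in\mathcal S_\infty$, then $f\le V$ on $\partial\mathcal D$ and $f-V\le Ce^{2|\alpha|}$ in $\mathcal D$. The Phragmén–Lindelöf principle for a strip of width $\pi/4$ permits any growth exponent below $4$, so $f\le V$ in $\mathcal D$. The same argument applies in the lower half-plane. Thus $F_\infty=V$ and $\kappa(\infty)=\kappa_*$.

*Step 2: existence.* For every $B$, we have $|y|\le F_B\le\min(V,Q_B)$. The upper semicontinuous regularisation of $F_B$ is subharmonic and obeys the same continuous upper bound. Hence $F_B\in\mathcal S_B$.

Choose $\varrho>0$ such that $V<1/2$ on $|z|\le\varrho$. Poisson modification of $F_B$ on a disc inside the upper half of this set stays in $\mathcal S_B$, because $Q_B\ge1/2$. By maximality, $F_B$ is harmonic on that half-disc. It is even in $y$ and vanishes continuously on $\mathbb R$. Schwarz reflection gives a holomorphic function $g$, real on the real diameter, such that
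$$F_B=|\operatorname{Im}g|\ \text{ on }|z|<\varrho,\qquad g(0)=0.\tag{A.1}$$
So $\kappa(B)=g'(0)$ exists. It is nondecreasing in $B$ and at least $1$. For $B=0$, the three-lines theorem gives $F_0\le y$ on $0\le y\le1$, so $\kappa(0)=1$.

*Step 3: continuity.* Let $B<B'<\infty$ and $a^2=(1+B'^2)/(1+B^2)$. Then $a^{-2}F_{B'}(az)\in\mathcal S_B$, so $\kappa(B')\le a\kappa(B)$. This proves continuity on $[0,\infty)$.

For continuity at infinity, fix $\delta\in(0,1)$. Take a smooth $\chi_0$ with values in $[0,1]$ that equals one on $[0,1]$ and zero on $[2,\infty)$. Put
$$\chi(z)=\chi_0\{\epsilon\log(1+|z|^2)\},\qquad f=(1-\delta)\chi V+\delta y^2/2.$$
We have $V\le C(1+|z|)^2$ and $|\nabla V|\le C(1+|z|)$. Also $|\nabla\chi|\le C\epsilon/(1+|z|)$ and $|\Delta\chi|\le C\epsilon/(1+|z|)^2$. Hence $\Delta f\ge\delta-C\epsilon\ge0$ off $\mathbb R$ for small $\epsilon$.

Since $f\ge0$ and $f=0$ on $\mathbb R$, it is subharmonic on $\mathbb C$. It belongs to $\mathcal S_B$ once the disc $|z|\le B$ contains the support of $\chi$. For such $B$, we get $\kappa(B)\ge(1-\delta)\kappa_*$. $\square$

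The lower bound uses three lemmas. The first is a variant of a known Gaussian inequality; see Guo and Zhang (2022).

**Lemma 1.** *Let $(Z_j)$ be a centred Gaussian vector whose covariance $\Gamma$ has unit diagonal. Let the $\eta_j$ be independent of each other and of $(Z_j)$. For square-integrable terms,*
$$\operatorname{Var}\sum_jf_j(\eta_j+Z_j)\le\|\Gamma\|_2\sum_j\operatorname{Var}f_j(\eta_j+Z_j).$$

**Proof.** Condition on $\eta$, and let $a_k$ be the vector of $k$th orthonormal Hermite coefficients of the terms. The conditional variance of the sum is $\sum_{k\ge1}a_k'\Gamma^{\circ k}a_k$, where $\Gamma^{\circ k}$ is the entrywise power. Schur's inequality gives $\|\Gamma^{\circ k}\|_2\le\|\Gamma\|_2$. The conditional means are independent, so their variances add. Since $\|\Gamma\|_2\ge1$, the law of total variance finishes the proof. $\square$

**Lemma 2.** *Let $\bar A$ have unit columns, and let $\bar Y=\bar A\eta+\bar\xi$, where $\bar\xi$ is standard normal and independent of $\eta$. Let $\mathbb P_\pm$ be the law of $\bar Y$ when $\eta\sim\bigotimes_j\rho_j^\pm$. Put $p_j^\pm=\rho_j^\pm*\phi$ and $D_j=\int(p_j^+-p_j^-)^2/(p_j^++p_j^-)$. Then*
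$$\mathrm{TV}(\mathbb P_+,\mathbb P_-)^2\le2\|\bar A\|_2^2\sum_jD_j.$$

**Proof.** For $t\in(0,1)$, let $E_t$ refer to the product prior with marginals $t\rho_j^++(1-t)\rho_j^-$. The variable $x_j=\eta_j+\bar A_j'\bar\xi$ then has density $p_j^t=tp_j^++(1-t)p_j^-$. The vector
$$\bar Y-\bar A_jx_j=\sum_{k\ne j}\bar A_k\eta_k+(I-\bar A_j\bar A_j')\bar\xi$$
is independent of $x_j$, and its law does not involve the $j$th marginal. For a test $f$ with values in $[0,1]$, differentiating one marginal at a time therefore gives
$$\frac d{dt}E_tf(\bar Y)=E_t\Big[f(\bar Y)\sum_j\frac{p_j^+-p_j^-}{p_j^t}(x_j)\Big].$$
The $j$th ratio has mean zero and variance at most $D_j/\min(t,1-t)$. By Cauchy–Schwarz and Lemma 1, the derivative has absolute value at most
$$\tfrac12\|\bar A\|_2\Big\{\sum_jD_j/\min(t,1-t)\Big\}^{1/2}.$$
Integrating over $t$ proves the claim. $\square$

Let $\nu$ be the standard Cauchy law. Put $q=\phi+(s/p)\,\nu*\phi$ and $M=Ls/\sqrt p$.

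**Lemma 3.** *Suppose that $L\to\infty$, and fix $\delta>0$. For all large $n$, every real $h\in C_c(\mathbb R)$ satisfies, with $\psi=h*\phi$,*
$$\sup_{|x|\le1}|\psi'(x)|\le(1+\delta)\,\omega\max\Big\{\sup_{\mathbb R}|\psi|,\ \|h\|_{L^2(q)}/M\Big\}.$$

**Proof.** Suppose that the claim fails along a subsequence, at points $x_n\in[-1,1]$. We may normalise the maximum to one and assume that $B_n\to B\in[0,\infty]$.

We have $|\phi(t-z)|=e^{y^2/2}\phi(t-x)$ and $\nu*\phi(t)\ge c/(1+t^2)$. Also $\int\phi(t-x)^2/\phi(t)\,dt=e^{x^2}$. By Cauchy–Schwarz,
$$|\psi(z)|\le Me^{y^2/2}\Big\{\int\frac{\phi(t-x)^2}{q(t)}dt\Big\}^{1/2}\le CL(1+|x|)\exp\{LQ_{B_n}(z/\sqrt L)\}.$$

Fix $\epsilon>0$ and put $f(z)=L^{-1}\log|\psi(\sqrt Lz)e^{-\epsilon Lz^2}|$. This function is subharmonic and nonpositive on $\mathbb R$. For large $n$, uniformly in $z$,
$$f\le Q_{B_n}+\epsilon y^2+o(1)\le(1+2\epsilon)Q_B.$$
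Hence $f\le(1+2\epsilon)F_B$. Write $\Omega_1=(1+3\epsilon)\kappa(B)\sqrt L$. By (A.1),
$$|\psi(z)|\le\exp(4\epsilon+\Omega_1|y|)\qquad\text{for }|z|\le2.$$

The functions $z\mapsto\psi(x_n+z/\Omega_1)$ are therefore bounded by $e^{4\epsilon+|y|}$ on $|z|\le\Omega_1$. By Montel's theorem, a subsequence converges locally uniformly to an entire function with this bound. By Bernstein's inequality for functions of exponential type, the limit has derivative at most $e^{4\epsilon}$ in modulus at zero. Along this subsequence,
$$\limsup|\psi'(x_n)|/\omega\le e^{4\epsilon}(1+3\epsilon),$$
where we used the continuity of $\kappa$. For small $\epsilon$ this is a contradiction. $\square$

**Proof of Theorem 2.** Replacing $u$ by $Pu$ and rescaling, we may assume that $u=Pu$ and $\|u\|_2=1$. Write $\mu=\mu(u)$, so that $\mu\ge p^{-1/2}$.

*Step 1: the direction.* Let $v$ attain the maximum in (1), and let $T$ index its $\lfloor p/K\rfloor$ largest entries in modulus. Then $\|v_{T^c}\|_2\le|T|^{-1/2}$. Since $Av_T=-Av_{T^c}$, Assumption 1 gives $\|v_T\|_2\le K\|v_{T^c}\|_2$. Hence $\|v\|_2^2\le C/p$.

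Fix $\delta\in(0,1/4)$ and put
$$a=\frac{(1-2\delta)s}{(1+\delta)\omega}\,v,\qquad \pi_j=(1+\delta)\omega|a_j|.$$
Then $Aa=0$, and
$$\sum_j\pi_j=(1-2\delta)s,\qquad \sum_j\pi_j^2\le Cs^2/p.\tag{A.2}$$
The set $J=\{j:\pi_j>1\}$ therefore has at most $Cs^2/p=o(s)$ elements.

*Step 2: the priors.* For $j\in J$, let both $\rho_j^\pm$ be the point mass at zero. For $j\notin J$, we have $|a_j|\le1$ for large $n$. Lemma 3 then gives, for $h\in C_c(\mathbb R)$ and $\psi=h*\phi$,
$$|\psi(a_j)-\psi(-a_j)|\le2\pi_j\max\{\|\psi\|_\infty,\|h\|_{L^2(q)}/M\}.$$
Apply the Hahn–Banach theorem to the subspace $\{(h*\phi,h)\}$ of $C_0(\mathbb R)\times L^2(q)$. It yields a signed measure $m_j$ and a function $g_j$ such that
$$\phi(\cdot-a_j)-\phi(\cdot+a_j)=m_j*\phi+g_jq,\qquad |m_j|(\mathbb R)\le2\pi_j,\qquad \|g_j\|_{L^2(q)}\le2\pi_j/M.\tag{A.3}$$
The left side is odd and $q$ is even, so we may replace $m_j$ and $g_j$ by their odd parts. The positive and negative parts $m_j^\pm$ then have equal mass, which is at most $\pi_j$.

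Writing $\boldsymbol\delta_x$ for the point mass at $x$, define
$$\rho_j^\pm=N_j^{-1}\{\boldsymbol\delta_{\mp a_j}+m_j^\pm+\delta(s/p)\nu\},$$
where $N_j\ge1$ is the common normalising constant. By (A.3), $p_j^+-p_j^-=-g_jq/N_j$. Since $\phi(\cdot-a_j)+\phi(\cdot+a_j)\ge2e^{-1/2}\phi$, we also have $p_j^++p_j^-\ge\delta q/N_j$. Thus, by (A.2),
$$\sum_jD_j\le\frac4{\delta M^2}\sum_j\pi_j^2\le\frac C{\delta L^2}\to0.\tag{A.4}$$

Let $\varsigma^2=1+L^{-2}$. Under hypothesis $\pm$, draw $\eta\sim\bigotimes_j\rho_j^\pm$ and set $\theta=(\eta\pm a)/\varsigma$. The coordinates of $\theta$ are independent. For $j\notin J$, $\theta_j$ is nonzero with probability at most $\pi_j+\delta s/p$. The expected support size is therefore at most $(1-\delta)s+o(s)$. By Chebyshev's inequality, $\|\theta\|_0\le s$ with probability tending to one.

*Step 3: additional observations.* Form $\bar A$ by stacking $A$, the row $u'/L$ and the matrix $L^{-1}\operatorname{diag}\{(1-u_j^2)^{1/2}\}$, and dividing by $\varsigma$. It has unit columns, and $\|\bar A\|_2^2\le K+2$.

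Because $Aa=0$, the first block of $\bar Y=\bar A\eta+\bar\xi$ is the original data $A\theta+\xi$. The next entry is $Y_0=u'\eta/(\varsigma L)+\xi_0$. Hence
$$u'\theta=\pm t+L(Y_0-\xi_0),\qquad t=\frac{u'a}{\varsigma}=\frac{(1-2\delta)s\mu}{(1+\delta)\varsigma\omega}\ge\frac{ce^{L/2}}{\sqrt L}.$$
By Lemma 2 and (A.4), the total variation distance between the two laws of $\bar Y$ tends to zero.

*Step 4: the risk.* Put $W=(\hat b-LY_0)/t$. Since $L/t\to0$, we have $(\hat b-u'\theta)/t=W\mp1+o_P(1)$ under hypothesis $\pm$. The two laws of $W$ are asymptotically equal in total variation. So, for any bounded Lipschitz function $\Lambda\ge0$,
$$\sup_{\|\theta\|_0\le s}E\Lambda\{(\hat b-u'\theta)/t\}\ge\tfrac12\inf_x\{\Lambda(x-1)+\Lambda(x+1)\}-o(1).$$
For $\Lambda(x)=\min(x^2,4)$, the right side is $1-o(1)$. If $\Lambda$ takes values in $[0,1]$, vanishes for $|x|\le1-\delta$ and equals one for $|x|\ge1$, the right side is at least $1/2-o(1)$. Since $\delta$ is arbitrary, both claims follow. $\square$

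**Proof of Theorem 3.** (i) *Step 1: properties of $\psi$ and $h$.* By (2), $|\psi(z)|\le Cs^{(1-\epsilon)/2}e^{(1-\epsilon)y^2/2}$. Hence $h$ is well defined and $h^2\le Cs^{1-\epsilon}$. The mean value property gives $Eh(x+Z)=\psi(x)$. The Hermite expansion then gives Bargmann's (1961) identity
$$Eh(x+Z)^2=\sum_{k\ge0}\frac{\psi^{(k)}(x)^2}{k!}=\frac1\pi\int_{\mathbb C}|\psi(x+\zeta)|^2e^{-|\zeta|^2}d^2\zeta.$$
By (2) again, this is at most $Ce^{(1-\epsilon)L}$ when $|x|\le1$.

Next, $|\psi|\le Cp$ on the strip $|y|\le\sqrt\ell$ and $|\psi|\le1$ on $\mathbb R$. The three-lines theorem gives $|\psi|\le C$ on $|y|\le\ell^{-1/2}$. By Cauchy's estimates, $|\psi'|\le C\ell^{1/2}$ and $|\psi'''|\le C\ell^{3/2}$ on $\mathbb R$. As $\psi$ is odd,
$$|\Omega x-\psi(x)|\le C\min(\ell^{1/2}|x|,\ \ell^{3/2}|x|^3).$$

*Step 2: the initial estimator.* The vectors $Y_1$ and $Y_2$ are independent. Let $e=\tilde\theta-\theta$, where $\tilde\theta=\sqrt n\tilde\beta/\sigma$. The least-squares inequality bounds $\|Ae\|_2$ by twice the largest norm of a projection of the noise in $Y_1/\sigma$ on the span of $2s$ columns. That noise has variance $1+\ell$, and there are at most $p^{2s}$ such spans. A chi-squared union bound and Assumption 1 give
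$$E\|e\|_2^k\le C(s\ell^2)^{k/2},\qquad 1\le k\le6.\tag{A.5}$$

We can write $R=\theta/\tau+d+Z^*$, where $d=(I-G)e/\tau$ and $Z^*\sim N(0,G)$ is independent of $d$. Let $S$ be the support of $\theta$, and let $T$ index the $s$ largest $|d_j|$. Apply Assumption 2 to $S\cup T\cup\operatorname{supp}\tilde\theta$, which has at most $3s$ elements. With $\alpha_n=K\sqrt{3s\ell/p}$, we obtain
$$\|d_{S\cup T}\|_2\le\alpha_n\|e\|_2,\qquad \max_{j\notin T}|d_j|\le\alpha_n\|e\|_2/\sqrt s.$$
Assumption 1 also gives $\|d\|_2\le K\|e\|_2$.

*Step 3: the bias.* Put $\check\theta=\sqrt n\check\beta/\sigma$ and $\mu=\mu(u)=\|w\|_\infty$. Then
$$E\{w'(\check\theta-\theta)\mid Y_1\}=\frac\tau\Omega\sum_jw_j\{\Omega d_j-\psi(\theta_j/\tau+d_j)\}.$$
Use $|\psi|\le1$ on $S$ and Step 1 elsewhere. The absolute value is at most
$$\frac{\tau\mu}\Omega\Big\{s+C\ell^{1/2}\sum_{j\in S\cup T}|d_j|+C\ell^{3/2}\sum_{j\notin T}|d_j|^3\Big\}\le\frac{\tau\mu s}\Omega(1+\mathcal E_1),$$
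where
$$\mathcal E_1=C\alpha_n\big\{\ell^{1/2}\|e\|_2/\sqrt s+\ell^{3/2}(\|e\|_2/\sqrt s)^3\big\}.$$
By (A.5), $E\mathcal E_1^2\le Cs\ell^{10}/p\to0$.

*Step 4: the variance.* At most $s+\|d\|_2^2$ coordinates have $|\theta_j/\tau+d_j|>1$. Lemma 1, Step 1 and (A.5) give
$$E\operatorname{Var}(w'\check\theta\mid Y_1)\le\frac{C\mu^2}{\Omega^2}\{p\Omega^2+pe^{(1-\epsilon)L}+s^{2-\epsilon}\ell^2\}=o\Big(\frac{\mu^2s^2}{\Omega^2}\Big).$$
Here we used $p=s^2e^{-L}$, $\Omega^2\asymp L$ and $s\ge\sqrt p$.

Finally, $Pw=Pu$ implies that
$$\hat b-u'P\beta=w'(\check\beta-\beta)-w'(\hat\beta_\infty-E\hat\beta_\infty).$$
In the rescaled units, the last term has variance at most $K\|w\|_2^2\le Kp\mu^2=o(\mu^2s^2/\Omega^2)$. Since $\tau\to1$, part (i) follows.

(ii) By Theorem 1, there is a finite set of finite values of $B$ such that, for each $n$, one of them satisfies $B\le B_n$ and $\kappa(B)\ge(1-\delta/2)\kappa(B_n)$. It suffices to treat each of these fixed values.

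We use Theorem 4.4.2 of Hörmander (1990) in one variable. It states that if $\Phi$ is subharmonic on $\mathbb C$ and $\int|f|^2e^{-2\Phi}<\infty$, then $\bar\partial v=f$ has a solution with
$$\int|v|^2e^{-2\Phi}(1+|z|^2)^{-2}\le\int|f|^2e^{-2\Phi}.$$

Fix a small $\epsilon>0$ and let $N=(1-6\epsilon)L$. With $g$ from (A.1), put
$$H_0(z)=\sin\{Ng(z)\}e^{-\epsilon Nz^2},\qquad \Phi=N(F_B+2\epsilon y^2).$$
Then $|H_0|\le e^{\Phi-\epsilon N|z|^2}$ on $|z|<\varrho$. Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to one on $|z|\le\varrho/3$ and supported in $|z|\le2\varrho/3$. The function $f=H_0\bar\partial\chi$ has compact support and satisfies $|f|\le Ce^{\Phi-cN}$. Let $v$ be the solution given by Hörmander's theorem. Then $\chi H_0-v$ is entire.

To bound $v$ pointwise, note that
$$\Phi\le\Phi^*:=N\{\min(V,Q_B)+2\epsilon y^2\}.$$
The function $\Phi^*$ vanishes on $\mathbb R$. It varies by at most $C$ on the disc $\mathbb D$ centred at $z$ with radius $r=1/\{N(1+|z|)\}$. Subtracting from $v$ the Cauchy transform of $f1_{\mathbb D}$ leaves a holomorphic function on $\mathbb D$. The mean value inequality therefore gives
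$$|v(z)|\le C\{r^{-1}\|v\|_{L^2(\mathbb D)}+r\sup_{\mathbb D}|f|\}\le CN(1+|z|)^3e^{\Phi^*(z)-cN}.$$

Define $H=(\chi H_0-v)e^{-z^2}$. For large $n$, the preceding bounds imply that
$$\sup_{\mathbb R}|H|\le1+o(1),\qquad |H|\le Ce^{\Phi^*+2y^2}\le Ce^{(1+5\epsilon)NQ_B}\le Ce^{(1-\epsilon)LQ_{B_n}}.$$
The function $v$ is holomorphic near zero. Cauchy's estimate on a circle of radius $1/N$ gives $v'(0)=o(1)$, so $H'(0)=N\kappa(B)+o(1)$.

Replace $H$ by $\{H(z)-H(-z)+\overline{H(\bar z)}-\overline{H(-\bar z)}\}/4$. This makes it odd and real on $\mathbb R$, and preserves all the estimates. Then
$$\psi(z)=H(z/\sqrt L)\big/\max\{1,\sup\nolimits_{\mathbb R}|H|\}$$
satisfies (2), with $\Omega=\{1-6\epsilon+o(1)\}\kappa(B)\sqrt L$. Taking $\epsilon$ small proves (ii). $\square$

**Proof of Corollary 1.** The claims about $u'P\beta$ follow from Theorems 2 and 3, because $\delta$ is arbitrary and Theorem 2 allows any sequence of contrasts.

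The statistic $u'\hat\beta_\infty$ estimates $u'\beta-u'P\beta$ with root mean squared error at most $\sigma\sqrt{K/n}\,\|u\|_2$. If $\|Pu\|_2\ge c\|u\|_2$, this is $o\{r_n\mu(u)\}$ by Remark 1(i). Adding or subtracting $u'\hat\beta_\infty$ therefore transfers all the claims from one target to the other. $\square$

**Proof of Theorem 4.** For $m\le N$, the singular values of an $N\times m$ standard Gaussian matrix lie within $\sqrt m+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). Apply this to the transpose of the unscaled design. Apply it also to all sets of $m\le n$ columns, using a union bound with $t^2=Cm\log(ep/m)$. In particular, all column lengths are $\sqrt n\{1+O(\sqrt{\ell/n})\}$. It follows that Assumptions 1 and 2 hold with probability tending to one, for some $K=K(\gamma)$. For $|T|>n$, Assumption 2 follows from $\|G\|_2\le K$.

Let $e_1$ be the first coordinate vector. Step 1 of the proof of Theorem 2 gives $\|Pe_1\|_2\ge c\sqrt p\,\mu(e_1)$. By Corollary 1, it therefore suffices to show that $\sqrt n\,\mu(e_1)\to c_\gamma$ in probability. Scaling the columns changes $\mu(e_1)$ by a factor $1+o_P(1)$. We may thus work with the unscaled design, whose null space $\mathcal N$ is a uniformly random subspace of codimension $n$.

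For a closed convex cone $\mathcal C\subset\mathbb R^p$ with polar $\mathcal C^\circ$, put $\mathrm d(\mathcal C)=E\operatorname{dist}^2(\zeta,\mathcal C^\circ)$, where $\zeta\sim N(0,I_p)$. By Theorem I of Amelunxen et al. (2014), the probability that $\mathcal N\cap\mathcal C\ne\{0\}$ tends to zero if $\{\mathrm d(\mathcal C)-n\}/\sqrt p\to-\infty$. It tends to one if this ratio tends to $+\infty$.

For $a>0$, take $\mathcal C_a=\{v:v_1\ge a\sum_{j>1}|v_j|/\sqrt n\}$. Its polar consists of the vectors $(-t\sqrt n/a,\,w)$ with $t\ge0$ and $\|w\|_\infty\le t$. Hence
$$\frac{\mathrm d(\mathcal C_a)}n=E\min_{t\ge0}\Big\{\Big(\frac{\zeta_1}{\sqrt n}+\frac ta\Big)^2+\frac1n\sum_{j>1}(|\zeta_j|-t)_+^2\Big\}\longrightarrow \Psi(a):=\min_{t\ge0}\Big\{\frac{t^2}{a^2}+\gamma E(|Z|-t)_+^2\Big\}.$$
The convergence follows from the law of large numbers, convexity in $t$, and domination by the uniformly integrable sequence $\|\zeta\|_2^2/n$. The minimiser in $\Psi(a)$ is positive, so $\Psi$ is strictly decreasing.

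We have $\gamma E(|Z|-t_\gamma)_+=2\gamma\phi(t_\gamma)-t_\gamma=t_\gamma/c_\gamma^2$. This is the first-order condition for $t_\gamma$ to be the minimiser when $a=c_\gamma$. By Gaussian integration by parts,
$$\Psi(c_\gamma)=\gamma E\{|Z|(|Z|-t_\gamma)_+\}=\gamma\Pr(|Z|>t_\gamma)=1.$$

If $a>c_\gamma$, then with probability tending to one $\mathcal N\cap\mathcal C_a=\{0\}$, which gives $\sqrt n\,\mu(e_1)\le a$. If $a<c_\gamma$, then with probability tending to one the intersection contains a nonzero vector, which gives $\sqrt n\,\mu(e_1)\ge a/(1+a/\sqrt n)$. Hence $\sqrt n\,\mu(e_1)\to c_\gamma$ in probability. $\square$
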